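# Tight Clique-Cover Bounds for Online Learning with a Hidden Feedback Core

Claude

*Autonomous unpublished manuscript*

## Abstract

The best-of-all-worlds algorithm of Erez and Koren (2021) takes a clique cover of the feedback graph as input, and its regret scales with the clique covering number $\theta$. For known graphs, $\theta$ has since been replaced by the independence number $\alpha$. Their algorithm, however, only needs a fixed *core* graph to be present in every round. The other edges may be hidden and chosen by an adaptive adversary.

We show that in this generality $\theta$ is the correct parameter. For $\theta$ up to order $T^{1/3}$, the rate $\sqrt{\theta T}$ cannot be improved even on cores with $\alpha\le6$, and the corruption term is tight as well. The input cover, on the other hand, can be removed. We give a best-of-all-worlds algorithm that knows only the size of the cover and loses only logarithmic factors in these rates. If the hidden edges may be directed, the optimal regret without the cover grows exponentially, as $\sqrt{2^\theta T}$, until it reaches order $\alpha^{1/3}T^{2/3}$.

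## 1 Introduction

In online learning with feedback graphs (Mannor and Shamir, 2011), playing one of $N$ arms reveals its loss and the losses of its neighbors. Erez and Koren (2021) showed that, given a cover of the graph by $K$ cliques, a single algorithm has regret
$$\widetilde O\big(\min\{\sqrt{KT},\ Z+\sqrt{CZ}\}\big).$$
Here $C$ is the corruption applied to stochastic losses, and $Z\le K/\Delta$ is a sum of inverse gaps, with $\Delta$ the smallest gap. They asked whether the independence number can replace $K$. For a known graph it can (Ito et al., 2022; Rouyer et al., 2022; Dann et al., 2023), which suggests that cliques were an artifact of the method.

The clique method has a robustness that this comparison overlooks. It never reads an observation from outside the clique of the played arm. It therefore runs unchanged when the feedback graphs vary, depend on the losses and are never disclosed, provided that all of them contain one fixed graph for which a cover is supplied. We call this graph the *core*. The setting describes a learner that receives some side observations reliably and others opportunistically, without being told which are which.

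We ask how far the result can be improved while keeping this robustness. Can the independence number of the core replace $K$? Is the cover needed as input?

### 1.1 Our contributions

The first answer is no. The second depends on whether the feedback is symmetric.

**Theorem (main, informal).**

1. *For $T\ge4K^3$, every learner has regret $\Omega(\sqrt{KT})$ in some undirected environment whose core has independence number at most $6$, even if it is given a cover of the core by $K$ cliques. For $2K^3/\Delta\le C\le\Delta T$, the corresponding bound in the corrupted setting is $\Omega(\sqrt{KC/\Delta})$.*
2. *In undirected environments, a learner that knows $K$ but no cover can attain regret $\widetilde O(\min\{\sqrt{KT},\,K/\Delta+\sqrt{KC/\Delta}\})$.*
3. *In directed environments, the same upper bound holds with $2^K$ in place of $K$, and this exponential dependence is necessary.*

These results determine the adversarial minimax regret up to logarithmic factors. Consider cores with independence number at most $\alpha$ and clique covering number at most $K$, where $6\le\alpha\le K$ and $T\ge\alpha^4$. In the worst case over $N\le9T$, the rates are as follows.

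| The learner is given | Undirected feedback | Directed feedback |
|---|---|---|
| the core (Alon et al., 2017) | $\sqrt{\alpha T}$ | $\sqrt{\alpha T}$ |
| a cover by at most $K$ cliques | $\min\{\sqrt{KT},\alpha^{1/3}T^{2/3}\}$ | $\min\{\sqrt{KT},\alpha^{1/3}T^{2/3}\}$ |
| only the numbers $\alpha$ and $K$ | $\min\{\sqrt{KT},\alpha^{1/3}T^{2/3}\}$ | $\min\{\sqrt{2^KT},\alpha^{1/3}T^{2/3}\}$ |

In particular, an unknown core with bounded clique covering number always permits regret $\widetilde O(\sqrt T)$. One with bounded independence number can force $\Omega(T^{2/3})$.

The lower bounds use an adaptive adversary and a number of arms proportional to the horizon (or to $C/\Delta$). They make no claim about oblivious adversaries. Our main algorithm takes exponential time, and its stochastic bound uses the smallest gap rather than one gap per clique. We leave these three points open.

### 1.2 Overview of main ideas and techniques

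An adversary can conceal a slightly better arm by occasionally withholding its loss when that loss is small. With a fixed core, each withheld loss exposes a non-edge, so the learner can discover which observations of a given arm to trust. Our adversary makes this knowledge expensive to use by raising the loss of every arm that has been played. An arm played for the first time still has unexposed non-edges. These can be sparse enough to keep the independence number constant. With directed feedback they can be arranged as a shift graph, whose chromatic number is only logarithmic.

For the upper bounds, view the unknown cover as a coloring of the arms. If an arm goes unobserved, its color differs from that of the played arm, but the latter color is also unknown. We show that it suffices to be told this color in a small number of rounds, and we aggregate over all such sequences of hints.

With directed feedback, hints shrink a list of feasible colors for each arm, and arms with equal lists form $2^K$ surrogate cliques. With undirected feedback, each arm instead runs exponential weights over the $K$ colors. Some of these updates penalize the arm's true color. By symmetry, their expected damage equals the expected progress made by the hints, so $K$ soft cliques suffice.

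In both cases, the cost of the hints involves $\sum_i\max_tp_t(i)$, where $p_t$ is the sampling distribution. This sum can be large. A bounded modification of exponential weights produces a negative regret term that cancels it.

### 1.3 Additional related work

For known graphs, Ito et al. (2024) obtain best-of-all-worlds bounds governed by $\alpha(1+\log(N/\alpha))$. Chen et al. (2023) determine the minimax regret for disjoint unions of cliques, where $\alpha=\theta$.

The closest lower bound is due to Cohen et al. (2016). They show that undisclosed graphs, each of constant independence number, can force regret $\Omega(\sqrt{NT})$. We borrow their device of withholding a loss depending on its value. Their graphs are redrawn independently in every round, so their bound does not apply under a common core. Kocák et al. (2016) and Esposito et al. (2022) obtain positive results for unknown random graphs whose edges are independent of the losses.

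Several other ingredients have precedents. The logarithmic coloring of shift graphs is classical (Harner and Entringer, 1972; Poljak and Rödl, 1981). Shrinking lists by guessing the colors of a few vertices comes from colorability testing (Goldreich et al., 1998; Alon and Krivelevich, 2002). Aggregating over sparse corrections follows Ben-David et al. (2009). Our entropy-driven learning rate follows Ito et al. (2022, 2024), and the self-bounding step follows Zimmert and Seldin (2019). The negative term is in the spirit of Agarwal et al. (2017).

## 2 Preliminaries

There are $N\ge3$ arms and $T\ge3$ rounds.

**Feedback model:** Before play, the environment fixes an undirected *core* $G$ on $[N]$. In round $t$ it chooses a loss vector $\ell_t\in[0,1]^N$ and a graph $G_t$, using the past and private randomness. The graph $G_t$ contains all self-loops, and it contains every edge of $G$ in both directions.

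Simultaneously, the learner draws $I_t\sim p_t$. It observes only the pairs $(i,\ell_{t,i})$ for the out-neighbors $i$ of $I_t$ in $G_t$. The environment is *undirected* if every $G_t$ is symmetric. The *directed* model has no such restriction.

**Assumption on losses:** In the adversarial setting there is none. In the corrupted stochastic setting, each round begins with an i.i.d. vector $\tilde\ell_t\in[0,1]^N$, independent of the past, which the environment sees. Some arm $i^\star$ has a mean that is smaller than every other mean by at least $\Delta$, and $\mathbb E\sum_t\|\ell_t-\tilde\ell_t\|_\infty\le C$.

**Regret:** We study the pseudo-regret
$$\mathcal R_T=\max_i\ \mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i}).$$

**Additional notation:** We write $\alpha(G)$ and $\theta(G)$ for the independence and clique covering numbers. Let $A_t(i,j)=1$ if playing $j$ in round $t$ does not reveal $i$, and $A_t(i,j)=0$ otherwise. If $\theta(G)\le K$, there is a coloring $\chi:[N]\to[K]$ such that
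$$A_t(i,j)=1\ \Longrightarrow\ \chi(i)\ne\chi(j).\tag{1}$$
The expectation $\mathbb E_t$ conditions on the core, the past and $(\ell_t,G_t)$. We put $\Lambda=\ln(NT)>2$.

## 3 The Hard Cores

**Theorem 1.** *Let $d\ge1$, $W\ge2$ and $n\le T$ be integers, and let $\Delta\in(0,\frac12]$ satisfy $dW^3\le\Delta^2n$. Let $N$ be the least multiple of $dW$ with $N\ge8n$. For every learner there is a corrupted stochastic environment, with gaps at least $\Delta$ and corruption at most $\Delta n$, in which*
$$\mathcal R_T\ge\tfrac1{32}\sqrt{dWn}.$$
*The environment can be taken of either of the following kinds:*

*(a) undirected, with $\alpha(G)<7d$ and a cover of $G$ by $dW$ cliques that is known to the learner;*

*(b) directed, with $\alpha(G)\le3d$ and $\theta(G)\le dk$ for every $k$ such that $\binom{k}{\lfloor k/2\rfloor}\ge W$.*

Part 1 of the informal theorem is (a) with $d=1$ and $W=K$. Take $(n,\Delta)=(T,\frac12)$ for the adversarial bound, and $n=\lfloor C/\Delta\rfloor$ for the corrupted one.

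### 3.1 The losses

Split the arms into $d$ *blocks*, and each block into $W$ *classes*, with all classes of equal size. Let $\epsilon=\frac18\sqrt{dW/n}$. Then
$$N\le9n,\qquad \epsilon^2n=\frac{dW}{64},\qquad \epsilon W\le\frac\Delta8,\qquad \epsilon^3n\le\frac{\Delta d}{512}.\tag{2}$$
An arm is *fresh* in round $t$ if it was not played earlier. A play of an arm that is not fresh is a *repeat*.

Fix a special arm $v$. Let the $X_{t,i}$ be independent fair bits, except that $X_{t,v}=1$ with probability $\frac12-\epsilon$. Define
$$\tilde\ell_{t,i}=\tfrac12X_{t,i}+\Delta\,\mathbb 1\{i\ne v\}.$$
The corrupted loss $\ell_t$ is obtained by removing the surcharge $\Delta$ from all fresh arms when $t\le n$. The gaps are at least $\Delta$, and the corruption is at most $\Delta n$.

Both constructions below use a random core. In both, there are no edges between blocks, and every repeat or play after round $n$ reveals its whole block.

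Let $P_v$ be the law of the interaction, including the randomness of the core. Let $P_0$ be the law when there is no special arm, so that all bits are fair and the default rules below always apply.

**Lemma 1.** *In each construction, the core has the properties stated in Theorem 1 with probability at least $7/8$.*

*Moreover, condition on a history of $t-1<n$ rounds in which $v$ was not played, and on $I_t=j\ne v$. The KL divergence of the law of the feedback under $P_0$ from its law under $P_v$ is at most $3\epsilon^2$. It is zero unless $j$ is in the class of $v$, or is a repeat in the block of $v$.*

We will use that $\mathrm{kl}(\frac12,\frac12-\epsilon)=-\frac12\ln(1-4\epsilon^2)\le3\epsilon^2$.

### 3.2 The undirected construction

Each pair of arms in the same block but different classes is independently a non-edge of $G$ with probability $4\epsilon$. All other pairs within a block are edges.

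In round $t\le n$, consider a non-edge within a block whose endpoints are both fresh. By default it is omitted from $G_t$ with probability $\frac12$. If it contains $v$, it is instead omitted with probability $\mathbb 1\{X_{t,v}=0\}/(1+2\epsilon)$. These decisions use independent coins. All remaining pairs within a block are edges of $G_t$.

*Proof of Lemma 1 for (a).* The classes are cliques. By (2), the expected number of independent $7$-sets in one block is at most
$$\frac{(N/d)^7(4\epsilon)^{21}}{7!}=\frac{(64\epsilon^3N/d)^7}{7!}\le\frac1{7!}.$$
By Markov's inequality, with probability at least $7/8$ the blocks contain fewer than $d$ such sets in total. An independent set of size $s\ge7$ contains at least $s-6$ of them, so in this case $\alpha(G)<7d$.

The claims about repeats and about blocks not containing $v$ are immediate. Let $j$ be fresh and in the block of $v$. Its feedback depends on the core only through the pairs $\{i,j\}$ with $i$ fresh. No earlier feedback depended on these pairs, so they retain their prior law. The entries of the feedback are therefore independent, and only the entry of $v$ can have different laws under $P_0$ and $P_v$.

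If $j$ is in the class of $v$, this entry is always shown, and the divergence is at most $3\epsilon^2$. Otherwise, under both laws, the bit of $v$ is withheld with probability $2\epsilon$, and each of its two values is shown with probability $\frac12-\epsilon$. ∎

### 3.3 The directed construction

Let $x_j\in[W]$ be the class of arm $j$ within its block. Give $j$ an independent uniform *target* $y_j\in[W]\setminus\{x_j\}$. Two arms $i,j$ in the same block are adjacent in $G$ unless $y_i=x_j$ or $y_j=x_i$.

In round $t\le n$, a fresh arm $j$ reveals its whole block, except that it may withhold the entire class $y_j$. By default it does so with probability $\xi=2\epsilon(W-1)\le\frac18$.

If $j$ is in the block of $v$ but not in its class, the withholding probability is instead
$$\frac{\xi}{2\pi(X_{t,v})}\quad\text{if }y_j\ne x_v,\qquad\qquad \frac{\xi\,\mathbb 1\{X_{t,v}=0\}}{\pi(0)}\quad\text{if }y_j=x_v,$$
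where $\pi(0)=\frac12+\epsilon$ and $\pi(1)=\frac12-\epsilon$.

*Proof of Lemma 1 for (b).* Consider an independent set of size $s$ in one block. Its members lie in distinct classes, so each targets the class of at most one other member. Every pair needs such a targeting. Hence $\binom s2\le s$, and $s\le3$.

Choose distinct $\lfloor k/2\rfloor$-subsets $L_1,\dots,L_W$ of $[k]$, and color $j$ with any element of $L_{x_j}\setminus L_{y_j}$. If $y_j=x_i$, the color of $i$ lies in $L_{x_i}$ and the color of $j$ does not. Thus every color is a clique within each block, and $\theta(G)\le dk$.

As before, it remains to consider a fresh $j$ in the block of $v$. Its target has not influenced the history, so it is still uniform. If $x_j=x_v$, the default rule applies and the divergence is at most $3\epsilon^2$.

If $x_j\ne x_v$, both $P_0$ and $P_v$ give the following probabilities.

- Class $x_v$ is withheld with probability $2\epsilon$.
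- For each $y\notin\{x_j,x_v\}$ and each bit $b$, class $y$ is withheld and $X_{t,v}=b$ with probability $\epsilon$.
- For each bit $b$, nothing is withheld and $X_{t,v}=b$ with probability $\frac12-(W-1)\epsilon$.

All other bits are fair and independent of these events, so the two feedback laws coincide. ∎

### 3.4 Deriving the lower bound

*Proof of Theorem 1.* Let $m=\lceil\epsilon n/(2\Delta)\rceil$. Stop the transcript when the learner selects $v$ or makes its $m$-th repeat, before that round's feedback. If neither happens by round $n$, stop after round $n$. Let $E_v$ be the event that the stop is caused by selecting $v$.

At most $n$ arms are played in $n$ rounds, so $\frac1N\sum_vP_0(E_v)\le\frac18$. By the chain rule, Lemma 1 and (2), the KL divergence between the stopped transcripts under $P_0$ and $P_v$, averaged over $v$, is at most
$$3\epsilon^2\Big(\frac n{dW}+\frac{m-1}d\Big)\le\frac3{64}+\frac3{1024}<\frac18.$$
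Pinsker's and Jensen's inequalities give $\frac1N\sum_vP_v(E_v)\le\frac18+\frac14$.

Relative to $v$, the conditional mean excess loss of every play is nonnegative. It is at least $\epsilon/2$ for an arm other than $v$, and at least $\Delta$ for a repeat of such an arm. Outside $E_v$, these excesses therefore sum to at least $\epsilon n/2$.

For a uniform $v$, with probability at least $\frac12$ the event $E_v$ fails and the core has the required properties. Hence some fixed $v$ and some such core give regret at least $\epsilon n/4=\sqrt{dWn}/32$. ∎

## 4 Algorithm and Main Result

Fix $K$ with $2\le K\le N$. A *hint sequence* is a vector $z\in\{0,1,\dots,K\}^T$. A nonzero $z_t$ is a guess of the color of $I_t$, and $|z|$ denotes the number of nonzero entries.

A *rule with parameter $\Gamma$* computes a symmetric nonnegative matrix $\kappa_t^z$ from $z_1,\dots,z_{t-1}$ and the learner's information before $I_t$ is drawn. We require
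$$\sum_jp_t(j)\kappa_t^z(i,j)\le1\ \text{ for all }i,\qquad\sum_{i,j}p_t(i)p_t(j)\kappa^z_t(i,j)^2\le\Gamma.\tag{3}$$
The entry $\kappa^z_t(i,j)$ is the importance weight of an observation of $i$ obtained by playing $j$. The *bias* of $z$ in round $t$ is the observable quantity
$$\sigma_t^z=1-\sum_ip_t(i)\big(1-A_t(i,I_t)\big)\kappa_t^z(i,I_t)\in[0,1].$$

**Algorithm 1.** Initialize $\widehat L_0=0$, $\beta=\Gamma$ and $w_1(z)=(KT)^{-|z|}(1-1/T)^{T-|z|}$. Proceed in epochs.

At the start of an epoch, choose an *anchor* $a\in\arg\min_i\widehat L(i)$. Set $r(a)=1$, and $r(i)=1/(NT)$ for $i\ne a$. In each round $t$ of the epoch:

1. Set $p_t(i)\propto r(i)^{-1/\Lambda}\exp(-\widehat L_{t-1}(i)/\beta)$.
2. Replace each $r(i)$ by $\max\{r(i),p_t(i)\}$, and call the result $r_t$.
3. Play $I_t\sim p_t$, and set $\widehat L_t=\widehat L_{t-1}+\hat\ell_t$, where
$$\hat\ell_{t,i}=\ell_{t,i}\big(1-A_t(i,I_t)\big)\sum_zw_t(z)\kappa_t^z(i,I_t).$$
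4. Set $w_{t+1}(z)\propto w_t(z)\exp(-\sigma_t^z)$.
5. Compute $H_t=\ln\sum_i\exp\big(-(\widehat L_t(i)-\min_j\widehat L_t(j))/\beta\big)$. Suppose this is the $u$-th round of the epoch. If $\beta<T$ and $H_t\le u\Gamma/\beta^2$, end the epoch and multiply $\beta$ by $e^{1/\Lambda}$.

We use one of the following two rules. Each is restarted in every epoch, and we omit the superscript $z$.

**The list rule** has $\Gamma=16K2^K\Lambda^2$. The anchor starts with the list $\{1\}$, and every other arm with the list $[K]$. Let $V_t(j)$ be the set of arms whose current list equals that of $j$, and put
$$\kappa_t(i,j)=\frac{\mathbb 1\{i\in V_t(j)\}}{p_t(V_t(j))}.$$
After round $t$, if $z_t\ne0$, delete the color $z_t$ from the list of every unobserved arm.

**The soft rule** has $\Gamma=192K\Lambda^2\ln K$. Let $\gamma=96\Lambda\ln K/\beta$. Each arm holds a distribution $\nu_{t,i}$ on $[K]$. Put
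$$q_t(c)=\sum_ip_t(i)\nu_{t,i}(c),\qquad h_t(c)=\frac\gamma{q_t(c)+\gamma},\qquad\kappa_t(i,j)=\sum_c\frac{\nu_{t,i}(c)\nu_{t,j}(c)}{q_t(c)+\gamma}.$$
After the round, arm $i$ receives the loss vector $g_{t,i}=g^+_{t,i}-g^-_{t,i}$ over colors, where
$$g^+_{t,i}(c)=p_t(i)A_t(i,I_t)\big(\nu_{t,I_t}(c)h_t(c)+2\cdot\mathbb 1\{z_t=c\}\big),\qquad g^-_{t,i}(c)=\tfrac12\gamma\Lambda\,p_t(i)h_t(c).$$
The anchor always holds the point mass on color $1$. For every other arm,
$$\nu_{t,i}(c)\propto\exp\Big(-\frac1{6r_t(i)}\sum_{t'<t}g_{t',i}(c)\Big),$$
where the sum runs over the current epoch.

**Theorem 2.** *Suppose $\theta(G)\le K$. Algorithm 1 satisfies $\mathcal R_T=O(\sqrt{BT})$. In the corrupted stochastic setting it also satisfies*
$$\mathcal R_T=O\Big(\frac B\Delta+\sqrt{\frac{BC}\Delta}\Big),$$
*without knowing $C$ or $\Delta$. Here $B=K\ln K\cdot\ln^5(NT)$ for the soft rule in undirected environments, and $B=K2^K\ln^5(NT)$ for the list rule in directed environments.*

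Appendix A combines Theorems 1 and 2 with a simple $T^{2/3}$ upper bound to obtain the table in Section 1.1.

## 5 Proof of Theorem 2

Let epoch $s$ have length $n_s$ and temperature $\beta_s$, and let $S_s$ be the value of $\sum_{i\ne a}r(i)$ at its end. Define
$$U=\sum_s\frac{n_s\Gamma}{\beta_s},\qquad M=\sum_s\frac{\beta_sS_s}{8\Lambda}.$$
Call a rule *accurate* in an environment if it satisfies (3) and some random hint sequence $z$ satisfies
$$\mathbb E\Big[\sum_t\sigma_t^z+\Lambda|z|\Big]\le\mathbb E[U+M].\tag{4}$$
This sequence is used only in the analysis. It may depend on the core and on auxiliary coins that neither player sees.

**Lemma 2.** *If $\theta(G)\le K$, the list rule is accurate.*

**Lemma 3.** *If $\theta(G)\le K$ and the environment is undirected, the soft rule is accurate.*

**Theorem 3.** *Suppose the rule is accurate and $e\le\Gamma\le T$. Fix any arm $i^\star$, and let $Q=\sum_t(1-p_t(i^\star))$. Then*
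$$\mathcal R_T=O\Big(\Gamma\Lambda^3+\sqrt{\Gamma\Lambda^3\,\mathbb EQ}\Big).$$

We first deduce the main result.

*Proof of Theorem 2.* Up to a constant, $B=\Gamma\Lambda^3$. If $\Gamma\Lambda^3>T$, both bounds follow from $\mathcal R_T\le T$. Otherwise Theorem 3 applies, and $Q\le T$ gives the first bound.

In the corrupted setting, comparison with the best arm $i^\star$ gives $\mathcal R_T\ge\Delta\,\mathbb EQ-2C$. Hence
$$\mathcal R_T=O\big(B+\sqrt{B(\mathcal R_T+2C)/\Delta}\big).$$
Solving for $\mathcal R_T$ gives the second bound. ∎

In the next two proofs, fix a coloring $\chi$ satisfying (1). At the start of each epoch, rename its colors so that $\chi(a)=1$.

**Bounding the bias of the list rule:**

*Proof of Lemma 2.* The sets $V_t(j)$ partition the arms into at most $2^K$ cells. The first sum in (3) equals $1$, and the second equals the number of cells.

Let $m_t$ be the $p_t$-mass of the unobserved arms in $V_t(I_t)$, and let $\delta=16K\Lambda^2/\beta$. Set $z_t=\chi(I_t)$ if $m_t>\delta$, and $z_t=0$ otherwise. Then
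$$\sigma_t^z=\frac{m_t}{p_t(V_t(I_t))}\le\mathbb 1\{z_t\ne0\}+\frac\delta{p_t(V_t(I_t))}.$$
The last term has conditional mean at most $2^K\delta=\Gamma/\beta$.

By (1), no arm ever loses its true color. In particular, every arm in $V_t(I_t)$ has $\chi(I_t)$ on its list. So when $z_t\ne0$, every arm counted in $m_t$ loses a color.

The anchor loses no colors, and every other arm loses at most $K$ in an epoch. Also, $p_t(i)$ is at most the value of $r(i)$ at the end of the epoch. Epoch $s$ therefore contains at most $KS_s/\delta=\beta_sS_s/(16\Lambda^2)$ hints. Thus $(1+\Lambda)|z|\le M$, which proves (4). ∎

**Bounding the bias of the soft rule:**

*Proof of Lemma 3.* The first sum in (3) is $\sum_c\nu_{t,i}(c)q_t(c)/(q_t(c)+\gamma)\le1$. For the second, bound one factor $\kappa_t(i,j)$ by $\sum_c\nu_{t,i}(c)/(q_t(c)+\gamma)$. Summing over $j$ and then over $i$ gives at most $K$.

We begin with a pathwise inequality for one arm $i\ne a$ in one epoch. Since $\beta\ge\Gamma$, we have $\gamma\Lambda\le1$, and so $|g_{t,i}(c)|\le3r_t(i)$. Put $\tau_t=6r_t(i)$ and
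$$\phi_t(\tau)=\tau\ln\Big(\frac1K\sum_c\exp\Big(-\frac1\tau\sum_{t'\le t}g_{t',i}(c)\Big)\Big).$$
For $|x|\le\frac12$ we have $e^{-x}\le1-x+|x|/2$. Therefore
$$\phi_t(\tau_t)-\phi_{t-1}(\tau_t)\le-\tfrac12\nu_{t,i}\cdot g^+_{t,i}+\tfrac32\nu_{t,i}\cdot g^-_{t,i}.$$
By the power mean inequality, $\phi_t$ is nonincreasing in $\tau$, while $\tau_t$ is nondecreasing in $t$. Sum over the epoch, and lower bound the final potential by the contribution of color $\chi(i)$. This gives
$$\sum_tD_{t,i}\le6\,r_{\rm end}(i)\ln K,\tag{5}$$
where
$$D_{t,i}=\tfrac12\nu_{t,i}\cdot g^+_{t,i}-\tfrac32\nu_{t,i}\cdot g^-_{t,i}-g^+_{t,i}(\chi(i))+g^-_{t,i}(\chi(i)).$$
For the anchor, $D_{t,a}\le0$, because $\nu_{t,a}$ is the point mass on $\chi(a)$.

Now set $z_t=\chi(I_t)$ with probability $h_t(\chi(I_t))$, and $z_t=0$ otherwise. Let $\mathbb E_t$ also condition on the earlier hints. Define
$$\begin{aligned}
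\rho_t&=\sum_jp_t(j)h_t(\chi(j)),\\
F_t&=\sum_{i,j}p_t(i)p_t(j)A_t(i,j)\,\kappa_t(i,j),\\
Y_t&=\sum_{i,j}p_t(i)p_t(j)A_t(i,j)\,\nu_{t,i}(\chi(j))\,h_t(\chi(j)).
\end{aligned}$$
Thus $\rho_t$ is the conditional probability of a hint. The definitions give
$$\mathbb E_t\sum_i\nu_{t,i}\cdot g^+_{t,i}=\gamma F_t+2Y_t,\qquad\sum_i\nu_{t,i}\cdot g^-_{t,i}\le\tfrac12\gamma^2\Lambda K,\qquad\sum_ig^-_{t,i}(\chi(i))=\tfrac12\gamma\Lambda\rho_t.$$
By (1), a hint never equals the true color of an unobserved arm. Hence
$$\mathbb E_t\sum_ig^+_{t,i}(\chi(i))=\sum_{i,j}p_t(i)p_t(j)A_t(i,j)\,\nu_{t,j}(\chi(i))\,h_t(\chi(i))=Y_t.$$
The last equality exchanges $i$ and $j$. It is the only step that uses the symmetry of $A_t$.

The terms in $Y_t$ cancel, leaving
$$\frac2\gamma\,\mathbb E_t\sum_iD_{t,i}\ge F_t+\Lambda\rho_t-\tfrac32\gamma\Lambda K.$$
On the other hand,
$$\mathbb E_t\sigma_t^z=1-\sum_c\frac{q_t(c)^2}{q_t(c)+\gamma}+F_t\le\gamma K+F_t.$$
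Since $\gamma K(1+\frac32\Lambda)\le2\gamma K\Lambda=\Gamma/\beta$, we obtain
$$\mathbb E_t\big[\sigma^z_t+\Lambda\mathbb 1\{z_t\ne0\}\big]\le\frac\Gamma\beta+\frac2\gamma\,\mathbb E_t\sum_iD_{t,i}.$$
By (5), the sum of $\frac2\gamma\sum_iD_{t,i}$ over epoch $s$ is at most $12S_s\ln K/\gamma=\beta_sS_s/(8\Lambda)$. The values of $\beta$ and $\gamma$ are determined before each round, so summing and taking expectations proves (4). ∎

**Concluding the proof:**

*Proof of Theorem 3.* Let $\bar\sigma_t=\sum_zw_t(z)\sigma_t^z$. We have $e^{-x}\le1-x/2$ on $[0,1]$, and $\ln(1/w_1(z))\le\Lambda|z|+2$. The exponential weights argument therefore gives, pathwise and for every $z$,
$$\sum_t\bar\sigma_t\le2\Big(\sum_t\sigma_t^z+\Lambda|z|+2\Big).$$
By accuracy,
$$\mathbb E\sum_t\bar\sigma_t\le2\,\mathbb E[U+M]+4.\tag{6}$$

By (3), $\mathbb E_t\hat\ell_{t,i}=o_{t,i}\ell_{t,i}$ for some $o_{t,i}\in[0,1]$ satisfying $\mathbb E_t\bar\sigma_t=\sum_ip_t(i)(1-o_{t,i})$. Using Jensen's inequality for the second moment, we get
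$$\mathbb E_t\hat\ell_{t,i}\le\ell_{t,i},\qquad p_t\cdot\ell_t\le\mathbb E_t[p_t\cdot\hat\ell_t+\bar\sigma_t],\qquad\mathbb E_t\sum_ip_t(i)\hat\ell_{t,i}^2\le\Gamma.\tag{7}$$

*The negative term.* Within an epoch, consider the potential
$$\Phi=\beta\ln\sum_ir(i)^{-1/\Lambda}e^{-\widehat L(i)/\beta}.$$
Let $r^-$ be the value of $r$ before round $t$. The round multiplies the $i$-th summand by $e^{-b_i-x_i}$, where
$$b_i=\frac1\Lambda\ln\frac{r_t(i)}{r^-(i)}\in[0,1],\qquad x_i=\frac{\hat\ell_{t,i}}\beta\ge0.$$
For such $b$ and $x$,
$$e^{-b-x}\le1-b-x+\tfrac12(b+x)^2\le1-x+\tfrac32x^2-\tfrac14b.$$
If $b_i>0$, then $p_t(i)=r_t(i)$. Thus $p_t(i)b_i\ge(r_t(i)-r^-(i))/\Lambda$ in all cases. The increment of $\Phi$ is therefore at most
$$-p_t\cdot\hat\ell_t+\frac3{2\beta}\sum_ip_t(i)\hat\ell_{t,i}^2-\frac\beta{4\Lambda}\sum_i\big(r_t(i)-r^-(i)\big).$$

Over epoch $s$, the increments of $r$ total at least $S_s-1/T$, and $\beta_s\le2T$. At the end of the epoch, $\Phi\ge-\min_i\widehat L(i)$. At its start, $\Phi=-\min_i\widehat L(i)+J_s$, where
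$$J_s=\beta_s\ln\Big(1+e\sum_{i\ne a}e^{-(\widehat L(i)-\widehat L(a))/\beta_s}\Big).$$
Telescoping over the epochs and using the last inequality in (7),
$$\mathbb E\Big[\sum_tp_t\cdot\hat\ell_t-\min_i\widehat L_T(i)\Big]\le\mathbb E\Big[\tfrac32U-2M+\sum_s(J_s+1)\Big].$$
Adding (6) cancels $M$. The first two inequalities in (7) then give
$$\mathcal R_T\le\mathbb E\Big[\tfrac72U+\sum_s(J_s+1)\Big]+4.\tag{8}$$

*The cost of changing epochs.* There are at most $\Lambda\ln(T/\Gamma)+2\le\Lambda^2$ epochs, and $J_1\le\Gamma\ln(eN)\le\Gamma\Lambda$.

Suppose epoch $s$ ends in round $t$ and another epoch follows, with anchor $a$. Put $y_i=e^{-(\widehat L_t(i)-\widehat L_t(a))/\beta_s}\le1$, so that $H_t=\ln(1+\sum_{i\ne a}y_i)$. Then
$$y_i^{\beta_s/\beta_{s+1}}\le y_i^{1-1/\Lambda}\le e\,(y_i+e^{-\Lambda}),$$
where the last step considers $y_i\ge e^{-\Lambda}$ and $y_i<e^{-\Lambda}$ separately. Since $\beta_{s+1}\le2\beta_s$, the stopping rule gives
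$$J_{s+1}\le2\beta_s\ln\Big(1+e^2\sum_{i\ne a}y_i+\frac{e^2}T\Big)\le2e^2(\beta_sH_t+1)\le15\Big(\frac{n_s\Gamma}{\beta_s}+1\Big).$$
So (8) becomes
$$\mathcal R_T=O(\mathbb EU+\Gamma\Lambda+\Lambda^2).\tag{9}$$

*Bounding $U$.* An epoch with $\beta_s\ge T$ is the last one, and it contributes at most $\Gamma$ to $U$.

In any other epoch, let $t$ be its $u$-th round, with $u<n_s$. The factors $r(i)^{-1/\Lambda}$ lie in $[1,e]$, and $1+H_t\le1+\ln N\le\Lambda$. Since the epoch did not end in round $t$,
$$1-p_{t+1}(i^\star)\ge\frac{1-e^{-H_t}}e\ge\frac{H_t}{e(1+H_t)}>\frac{u\Gamma}{e\Lambda\beta_s^2}.$$
Let $Q_s$ be the part of $Q$ from this epoch. Summing over $u$ gives $(n_s-1)\Gamma/\beta_s\le\sqrt{2e\Gamma\Lambda Q_s}$. As $\Gamma/\beta_s\le1$, the Cauchy–Schwarz inequality yields
$$U\le\Gamma+\Lambda^2+\sqrt{2e\Gamma\Lambda^3Q}.$$
Substituting into (9) and applying Jensen's inequality completes the proof. ∎

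## A Minimax Rates: Technical Proofs

**Lemma 4.** *If $T\ge\alpha^4$, a learner that knows only that $\alpha(G)\le\alpha$ can attain $\mathcal R_T=O(\alpha^{1/3}T^{2/3}\sqrt{\ln N})$, even with directed feedback.*

*Proof.* Maintain a list of probe arms, initially consisting of arm $1$. Every arm points to one probe, initially the first.

In each round, with probability $1-\gamma$, play from exponential weights on the estimates defined below. With probability $\gamma$, draw $s\in[\alpha]$ uniformly and play the $s$-th probe, or an arbitrary arm if there is no such probe.

When a probe is played in this way, each arm $i$ pointing to it is updated as follows. If $i$ is observed, its estimate is $\alpha\ell_{t,i}/\gamma$. Otherwise its estimate is $\alpha/\gamma$, and its pointer advances by one. All other estimates are zero. If some pointers pass the end of the list, append one of those arms as a new probe.

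A new probe has been missed by every earlier probe, so the probes are independent in $G$. There are therefore at most $\alpha$ probes, and each pointer advances at most $\alpha$ times.

Each estimate has conditional mean at least $\ell_{t,i}$ and second moment at most $\alpha/\gamma$. The expected total overestimate for any one arm is at most $\alpha^2/\gamma$. With the optimal learning rate, the exponential weights bound gives
$$\mathcal R_T\le\gamma T+\frac{\alpha^2}\gamma+\sqrt{\frac{2\alpha T\ln N}\gamma}.$$
Take $\gamma=(\alpha/T)^{1/3}$. ∎

**Corollary 1.** *Let $6\le\alpha\le K$ and $T\ge\alpha^4$. The last two rows of the table in Section 1.1 give the minimax regret, in the worst case over $N\le9T$, up to factors polylogarithmic in $T$.*

*Proof.* The upper bounds follow from Theorem 2, Lemma 4, and the $\widetilde O(\sqrt{KT})$ bound for a known union of $K$ cliques (Alon et al., 2017; Erez and Koren, 2021). The extra factor $K$ in the directed case of Theorem 2 is logarithmic unless $2^K\ge T$, in which case the bound $\sqrt{2^KT}$ is trivial.

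For the lower bounds, apply Theorem 1 with $n=T$ and $\Delta=\frac12$. In part (a), take
$$d=\lfloor(\alpha+1)/7\rfloor,\qquad W=\min\big\{\lfloor K/d\rfloor,\ \lfloor(T/(4d))^{1/3}\rfloor\big\}\ge2.$$
This gives $\Omega(\min\{\sqrt{KT},\alpha^{1/3}T^{2/3}\})$, which settles three of the four entries.

In part (b), take
$$k=\min\{K,\lceil\log_2T\rceil\},\quad d=\min\{\lfloor\alpha/3\rfloor,\lfloor K/k\rfloor\},\quad W=\min\Big\{\tbinom k{\lfloor k/2\rfloor},\ \lfloor(T/(4d))^{1/3}\rfloor\Big\}\ge2.$$
Here $d=\Omega(\alpha/\log T)$ and $\binom k{\lfloor k/2\rfloor}\ge2^k/(k+1)$. Hence $\sqrt{dWT}=\widetilde\Omega(\min\{\sqrt{2^KT},\alpha^{1/3}T^{2/3}\})$, which settles the last entry. ∎
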